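# EXACT QUERY THRESHOLDS FOR SPARSE MINIMIZATION WITH A GENERIC COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a differentiable cost on $\mathbb R^n$ be $\mu$-strongly convex and $L$-smooth on every coordinate subspace of dimension $s$. Put $\kappa=L/\mu$ and $\delta=(\kappa-1)/(\kappa+1)$. We locate two transitions between polynomial and exponential query complexity.

If $\delta<\sqrt{1-k/s}$, soft thresholding with a slowly decreasing threshold recovers a $k$-sparse stationary point at a linear rate. For any fixed ratio $s/k\ge4/3$ and any fixed larger $\delta<1$, every algorithm needs $e^{\Omega(k)}$ queries. If the goal is instead to match the cost of the best $k$-sparse vector, then $K>\kappa k$ nonzero entries suffice, with $s=K+k$. Any fixed fraction of $\kappa k$ requires $(n/k)^{\Omega(k)}$ queries once $n/k$ is large.

The lower bounds are unconditional and use convex, non-quadratic costs. Given exact minimization on small supports, the recovery guarantee extends to the Restricted Diagonal Property with positive diagonals, where it allows $\delta_{3k}<0.816$.

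***Index Terms***— Sparse minimization, Subspace Pursuit, restricted condition number, oracle complexity.

## 1. INTRODUCTION

Several greedy methods designed for least squares have been carried over to other costs. GraSP [2] converges when a restricted condition number of order $4k$ is at most $(1+\sqrt3)/2$. Dupé and Anthoine [1] extend Subspace Pursuit and state its convergence under their Restricted Diagonal Property, with $\delta_{3k}$ below about $0.14$. They ask for better constants. Behind this lies a more basic question: under which restricted conditions can *any* efficient method handle a generic cost?

For least squares, Cai and Zhang [3] proved that $\ell_1$-minimization succeeds under the restricted isometry condition $\delta_s<\sqrt{1-k/s}$, and that this is sharp for that method when $s\ge4k/3$. R. Y. Zhang [4] recently obtained sharp thresholds for the Lasso. These results concern quadratic costs and specific estimators.

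Another line of work accepts any $\kappa$ and returns more than $k$ entries. Hard thresholding needs $O(\kappa^2k)$ of them [5]. Axiotis and Sviridenko [6, 7] reached $O(\kappa k)$ and conjectured that the linear dependence is optimal. Lin, Mirrokni and Woodruff [8] ruled out $O(\kappa^{1-c}k)$ for least squares, under a Small-Set Expansion hypothesis. With $K$ entries, forward selection secures a fraction $1-e^{-K/(\kappa k)}$ of the best $k$-sparse decrease [9].

We give two sharp answers in the oracle model.

1. **Recovery.** The Cai–Zhang constant can be reached for every cost. For $s\ge4k/3$, no algorithm with subexponentially many queries can exceed it by a fixed margin. In particular, $\delta_{2k}=1/\sqrt2$ is a barrier for all methods.
2. **Minimization.** The best fraction of the $k$-sparse decrease that can be secured with $K\ge k$ entries is $\min\{1,K/(\kappa k)\}$, up to an arbitrarily small margin. This proves the oracle form of the conjecture of [6], with the exact constant $1$.

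Section 2 gives one algorithm that attains both thresholds. Section 3 proves the lower bounds. Section 4 treats the unbounded diagonal curvature allowed in [1].

## 2. PURSUIT WITH A SLOWLY DECREASING THRESHOLD

We write $\mathbb R^J$ for the vectors supported in $J$, $u_J$ for the restriction of $u$ to $J$, and $u_{|s}$ for its restriction to its $s$ largest entries in magnitude. The norm $\|\cdot\|$ is Euclidean.

**Definition 1.** A differentiable $f:\mathbb R^n\to\mathbb R$ is *$(\mu,L)$-conditioned at order $s$* if its restriction to $\mathbb R^J$ is $\mu$-strongly convex with $L$-Lipschitz gradient whenever $|J|\le s$.

Nothing is assumed at denser points, so $f$ need not be convex. Set
$$\kappa=\frac L\mu,\qquad \beta=\frac{L+\mu}2,\qquad \delta=\frac{L-\mu}{L+\mu},\qquad T=\frac{\nabla f}{\beta}.$$
The standard contraction property of a gradient step gives, for $|J|\le s$ and $a,b\in\mathbb R^J$,
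$$\big\|\big(T(a)-T(b)-(a-b)\big)_J\big\|\le\delta\|a-b\|. \tag{1}$$
For least squares with $\beta=1$, this is the restricted isometry property of order $s$.

### 2.1. Algorithm

Let $\operatorname{soft}(y,\lambda)_i=\operatorname{sign}(y_i)(|y_i|-\lambda)_+$. We assume $\nabla f(0)\ne0$, since otherwise $0$ already minimizes $f$ over the $s$-sparse vectors.

**Algorithm 1.** The inputs are $\eta\in(0,1/6]$, a number of steps $N$, and an optional budget $K$.

1. Set $\epsilon=\eta(1-\delta)/2$, $x^{-1}=x^0=0$, and $\lambda_t=(1-\epsilon)^t\|T(0)\|_\infty$.
2. For $t=0,\dots,N-1$:
   - Compute $x^{t+1}=\operatorname{soft}(x^t-T(x^t),\lambda_t)$.
   - Set $U_t=\operatorname{supp}x^{t-1}\cup\operatorname{supp}x^t$ and $A_t=U_t\cup\operatorname{supp}x^{t+1}$.
   - If there is a budget and $|A_t|\ge K$, choose $W$ with $U_t\subseteq W\subseteq A_t$ and $|W|=K$. Return $\hat x=x^t-\nabla f(x^t)_W/L$.
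3. Return $\hat x=x^N$.

Each step uses one gradient and no inner minimization. The ingredients are classical: continuation in the threshold [10, 11, 12], counting the active variables of the Lasso [13], and refitting after selection [14]. The contribution is an analysis that loses nothing in the constants.

### 2.2. Theoretical guarantees

For $k<s$, define the margin
$$\gamma=\sqrt{(1-\delta^2)(1-k/s)}-\delta\sqrt{k/s}.$$
It is positive exactly when $\delta<\sqrt{1-k/s}$, that is, when $s/k>(\kappa+1)^2/(4\kappa)$.

**Theorem 1 (Recovery).** *Let $f$ be $(\mu,L)$-conditioned at order $s$, with $\gamma>0$. Run Algorithm 1 with $\eta=\gamma/6$ and no budget. Let $a^*$ be any $k$-sparse vector, and put $\sigma=\|T(a^*)_{|s}\|$. For every $t$ such that $\lambda_t\sqrt s>2\sigma/\gamma$,*
$$\|x^t-a^*\|\le\frac{2\lambda_t\sqrt s}{1-\delta}. \tag{2}$$

The error therefore decreases geometrically to a level $O(\sigma/(\gamma(1-\delta)))$. If $\nabla f(a^*)=0$, then (1) gives $\lambda_0\le2\|a^*\|$. Accuracy $\xi$ then takes
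$$O\!\left(\frac1{\gamma(1-\delta)}\log\Big(2+\frac{s\|a^*\|}{(1-\delta)\xi}\Big)\right)$$
gradients, independently of $n$.

**Theorem 2 (Minimization).** *Let $K\ge k$, and let $f$ be $(\mu,L)$-conditioned at order $s=K+k$. Let $0<\theta\le1$ with $\theta<K/(\kappa k)$. Run Algorithm 1 with budget $K$ and*
$$\eta=\frac{\sqrt K-\sqrt{\theta\kappa k}}{6\sqrt{\kappa s}}.$$
*The output is $K$-sparse, and for every $k$-sparse $a^*$,*
$$f(0)-f(\hat x)\ \ge\ \theta\big(f(0)-f(a^*)\big)-\frac{2s(\beta\lambda_N)^2}{\mu}. \tag{3}$$

With $\nu=1-\theta\kappa k/K$, the last term is at most $\xi$ after
$$N=O\big(\kappa^{3/2}\nu^{-1}\log(2+s\|\nabla f(0)\|_\infty^2/(\mu\xi))\big)$$
steps. When $K>\kappa k$ we may take $\theta=1$, which gives $f(\hat x)\le f(a^*)+\xi$. No condition on $\nabla f(a^*)$ is needed.

### 2.3. Proofs

A *certificate* for $x$ at level $\lambda$ on a set $J\supseteq\operatorname{supp}x$ is a vector $\zeta\in[-1,1]^J$ with $\zeta_i=\operatorname{sign}x_i$ on $\operatorname{supp}x$. Its *residual* is $\|T(x)_J+\lambda\zeta\|$. An index is *active* if $|\zeta_i|=1$. When we need $\operatorname{sign}0$, we take it to be $1$.

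The first lemma shows that three consecutive supports are all active in one accurate certificate.

**Lemma 1 (Tracking).** *Suppose $|A_j|\le s$ for all $j<t$. For every $J\supseteq U_t$ with $|J|\le s$, the point $x^t$ has a certificate at level $\lambda_t$ on $J$ whose residual is at most $3\eta\lambda_t\sqrt s$ and in which every index of $A_t\cap J$ is active.*

*Proof.* Put $y^j=x^j-T(x^j)$ and $v^j=x^{j+1}-x^j$, with $x^j=0$ for $j\le0$. The identity $x^{j+1}=\operatorname{soft}(y^j,\lambda_j)$ also holds for negative $j$, and $v^j=0$ for $j\le0$.

Soft thresholding is $1$-Lipschitz in each argument. Applying (1) on $A_j$ gives, for $j<t$,
$$\|v^j\|\le\delta\|v^{j-1}\|+\epsilon\lambda_{j-1}\sqrt s.$$
Since $\delta\eta+\epsilon\le\eta(1-\epsilon)$, induction yields
$$\|v^j\|\le\eta\lambda_j\sqrt s\qquad(j<t). \tag{4}$$

For $i\in J$, let $d_i=|y_i^t-y_i^{t-1}|$. The $i$-th residual entry has magnitude $r_i=|y_i^t-x_i^t-\lambda_t\zeta_i|$. We choose $\zeta_i$ in four cases.

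- If $x_i^t\ne0$, take $\zeta_i=\operatorname{sign}x_i^t$. Then $y_i^{t-1}-x_i^t=\lambda_{t-1}\zeta_i$, so $r_i\le d_i+\epsilon\lambda_{t-1}$.
- If $x_i^t=0$ and $x_i^{t+1}\ne0$, take $\zeta_i=\operatorname{sign}y_i^t$. Here $|y_i^t|>\lambda_t$ and $|y_i^{t-1}|\le\lambda_{t-1}$, so again $r_i\le d_i+\epsilon\lambda_{t-1}$.
- If $x_i^t=x_i^{t+1}=0$ and $x_i^{t-1}\ne0$, take $\zeta_i=\operatorname{sign}y_i^t$. Here $|y_i^t|\le\lambda_t<|y_i^{t-2}|$, so $r_i\le d_i+|y_i^{t-1}-y_i^{t-2}|$. Note that $i\in U_{t-1}$.
- Otherwise take $\zeta_i=y_i^t/\lambda_t$, so that $r_i=0$.

Apply (1) on $J$ and on $U_{t-1}$. The residual is at most
$$\delta\|v^{t-1}\|+\delta\|v^{t-2}\|+\epsilon\lambda_{t-1}\sqrt s.$$
By (4), $\epsilon\le\eta/2$ and $\epsilon\le1/12$, this is at most $3\eta\lambda_t\sqrt s$. ∎

The second lemma limits the number of active indices. It includes a diagonal matrix for use in Section 4.

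**Lemma 2 (Counting).** *Let $\gamma>0$. Let $S\supseteq\operatorname{supp}a^*$ with $|S|=k$, and let $J\supseteq S\cup\operatorname{supp}x$ with $|J|\le s$. Put $u=x-a^*$. Assume that:*

- *$\|(T(x)-T(a^*)-Du)_J\|\le\delta\|u\|$ for a diagonal matrix $D$ with entries at least $1$;*
- *$x$ has a certificate $\zeta$ at level $\lambda$ on $J$, with residual at most $\gamma\lambda\sqrt s/2$;*
- *$\sigma=\|T(a^*)_{|s}\|<\gamma\lambda\sqrt s/2$.*

*Then $\|u\|\le2\lambda\sqrt s/(1-\delta)$, and fewer than $s-k$ indices of $J\setminus S$ are active.*

*Proof.* Let $z=(Du)_J+\lambda\zeta$. The hypotheses give
$$\|z\|<\delta\|u\|+\gamma\lambda\sqrt s. \tag{5}$$
Outside $S$ we have $u_i\zeta_i\ge0$, so $z_i^2\ge u_i^2+\lambda^2\zeta_i^2$. On $S$ we have $\|z_S\|\ge(\|u_S\|-\lambda\sqrt k)_+$. If $j$ indices of $J\setminus S$ are active, it follows that $\|z\|^2\ge h^2+j\lambda^2$, where
$$h=\Big(\|u_{J\setminus S}\|^2+(\|u_S\|-\lambda\sqrt k)_+^2\Big)^{1/2}\ge\|u\|-\lambda\sqrt k.$$
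Comparing $\|z\|\ge h$ with (5) gives the bound on $\|u\|$. Moreover, by Cauchy–Schwarz,
$$\|z\|\ge\delta h+\lambda\sqrt{(1-\delta^2)j}\ge\delta\|u\|+\lambda\Big(\sqrt{(1-\delta^2)j}-\delta\sqrt k\Big).$$
For $j=s-k$ the last bracket equals $\gamma\sqrt s$, so (5) forces $j<s-k$. ∎

*Proof of Theorem 1.* Fix $S$ as in Lemma 2. We show by induction that $|S\cup A_t|<s$ as long as $\lambda_t\sqrt s>2\sigma/\gamma$. This is clear for $t=0$.

If it holds before time $t$, then $|S\cup U_t|<s$. Should it fail at time $t$, choose $J$ with
$$S\cup U_t\subseteq J\subseteq S\cup A_t,\qquad |J|=s.$$
Lemma 1 gives a certificate with residual at most $\gamma\lambda_t\sqrt s/2$ in which all $s-k$ indices of $J\setminus S$ are active. This contradicts Lemma 2.

The two lemmas, applied with $J=S\cup U_t$, now give (2). ∎

*Proof of Theorem 2.* Let $t$ be the time at which the budget is reached, or $t=N$ if it is never reached. In the latter case put $W=U_N$. In both cases $|A_j|<K$ for $j<t$, and the output is supported in $W$.

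First, $f(x^t)\le f(0)$. Indeed, for $j<t$, the definition of soft thresholding gives
$$\langle\nabla f(x^j),v^j\rangle+\beta\lambda_j\big(\|x^{j+1}\|_1-\|x^j\|_1\big)\le-\beta\|v^j\|^2.$$
Since $\beta\ge L/2$, step $j$ does not increase $f+\beta\lambda_j\|\cdot\|_1$. Lowering the threshold does not increase it either.

Apply Lemma 1 on $J=W\cup\operatorname{supp}a^*$. Write $g=\nabla f(x^t)$, $u=x^t-a^*$ and
$$\Lambda=\beta\lambda_t(\sqrt k+3\eta\sqrt s).$$
Because $\zeta_iu_i\ge0$ outside $\operatorname{supp}a^*$, we have $\langle g,u\rangle\le\Lambda\|u\|$. Strong convexity on $\mathbb R^J$ then gives
$$f(x^t)-f(a^*)\le\Lambda\|u\|-\frac\mu2\|u\|^2\le\frac{\Lambda^2}{2\mu}. \tag{6}$$

If the budget is never reached, (3) follows from (6), from $f(x^N)\le f(0)$, and from $\Lambda\le\frac32\beta\lambda_N\sqrt s$.

Otherwise all $K$ indices of $W$ are active. The choice of $\eta$ gives
$$\|g_W\|\ge\beta\lambda_t(\sqrt K-3\eta\sqrt s)\ge\sqrt{\theta\kappa}\,\Lambda.$$
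The final step therefore lowers $f$ by at least
$$\frac{\|g_W\|^2}{2L}\ge\frac{\theta\Lambda^2}{2\mu}\ge\theta\big(f(x^t)-f(a^*)\big).$$
Hence $f(\hat x)\le(1-\theta)f(0)+\theta f(a^*)$. ∎

## 3. BEYOND THE THRESHOLDS

### 3.1. Query model and lower bounds

An algorithm may be randomized and adaptive, with unlimited computation. It has two kinds of query.

- It submits any point of $\mathbb R^n$ and receives the value of $f$ and all derivatives that exist there.
- It submits a proper closed convex function $\phi$ and receives a minimizer of $f+\phi$, chosen by the oracle if there are several.

The second kind includes minimization on a prescribed support, as used in [1, 2], and every weighted Lasso. Below, $S$ is a uniformly random $k$-subset of $\{1,\dots,n\}$, and $\mathbf 1_S$ is its indicator vector.

**Theorem 3 (Recovery).** *Fix $\alpha\ge4/3$, put $\delta_*=\sqrt{1-1/\alpha}$, and fix $\delta\in(\delta_*,1)$. There is $c_0>0$ such that the following holds for all large $k$, with $s=\lceil\alpha k\rceil$ and $n=\lceil k/(1-\delta_*)\rceil$.*

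*There are convex costs $f_S$ with $(1+\delta)$-Lipschitz gradient on $\mathbb R^n$, each $(1-\delta,1+\delta)$-conditioned at order $s$, such that $a^*=\mathbf 1_S$ is a global minimizer of $f_S$ and the only $s$-sparse one. Any algorithm making $Q$ queries satisfies*
$$\mathbb P\big(\|\hat x-a^*\|\le\tfrac12\|a^*\|\big)\le(Q+1)(n+1)e^{-c_0k}.$$

**Theorem 4 (Minimization).** *Let $K/(\kappa k)<\theta\le1$, and put*
$$\eta=\frac{\sqrt\theta-\sqrt{K/(\kappa k)}}{2\sqrt\kappa}.$$
*Let $n\ge44k/\eta^4$. There are costs $f_S$, $\mu$-strongly convex and $L$-smooth on all of $\mathbb R^n$, with the following property. For any algorithm making $Q$ queries, the probability that its output is $K$-sparse and satisfies*
$$f_S(0)-f_S(\hat x)\ge\theta\big(f_S(0)-f_S(\mathbf 1_S)\big)$$
*is at most $(Q+1)\big(44k/(\eta^4n)\big)^{\eta^2k/4}$.*

Hiding a random set behind a symmetric function goes back to Nemhauser and Wolsey [15]. The two-valued direction used for Theorem 3 comes from the matrices on which $\ell_1$-minimization fails [3, 16]. We make that direction invisible to queries while keeping the restricted condition number arbitrarily close to its original value.

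### 3.2. Hiding a vertex behind a ball

Fix a center $m$ and a radius $r>0$, both independent of $S$. Let $B$ be the closed ball with this center and radius, and put
$$w=\mathbf 1_S-m,\qquad C_S=\operatorname{conv}(B\cup\{\mathbf 1_S\}).$$
Call $x$ *blind* if $x=m$ or $\langle x-m,w\rangle<r\|x-m\|$.

**Lemma 3.** *The functions $\operatorname{dist}(\cdot,C_S)$ and $\operatorname{dist}(\cdot,B)$ agree in a neighborhood of every blind point.*

*Proof.* They vanish on $B$. Let $x\notin B$ be blind, and put $e=(x-m)/\|x-m\|$. The halfspace $\{z:\langle e,z-m\rangle\le r\}$ contains $B$ and $\mathbf 1_S$, hence $C_S$. So $m+re$ is the projection of $x$ onto both sets. Finally, the union of the interior of $B$ and the blind points is open. ∎

Both hard families have the form
$$f_S=\psi+b\operatorname{dist}^2(\cdot,C_S),$$
where $b\ge0$ and the convex function $\psi$ do not depend on $S$. Let $f_\circ$ be the same expression with $B$ in place of $C_S$. It grows quadratically in both families, so $f_\circ+\phi$ always has a minimizer.

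**Lemma 4.** *Suppose each fixed point is blind with probability at least $1-p$. For a suitable choice of minimizers by the oracle, the output of any $Q$-query algorithm on $f_S$ is blind with probability at least $1-(Q+1)p$.*

*Proof.* Fix a minimizer of $f_\circ+\phi$ for every $\phi$. If it is blind, Lemma 3 makes it a local minimizer of the convex function $f_S+\phi$, hence a global one. The oracle returns it in that case.

Fix the algorithm's randomness and run it on $f_\circ$. The queried points, returned minimizers and output form at most $Q+1$ points that do not depend on $S$. If all are blind, the run on $f_S$ is identical. A union bound concludes. ∎

### 3.3. Proof of Theorem 3

Let $c=k/n\le1/2$ and $m=c\mathbf 1$, so that $\|w\|^2=k(1-c)$. Take $r=\eta\|w\|$, where the constant $\eta\le1/2$ is chosen below. With $L=1+\delta$, define
$$f_S(x)=\frac L2\operatorname{dist}^2(x,C_S).$$
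This function is convex and $L$-smooth, and it vanishes at $\mathbf 1_S$. Its gradient is $L(x-P(x))$, where $P$ is the projection onto $C_S$.

**The direction $w$ is not too sparse.** Its entries are $1-c$ on $S$ and $-c$ elsewhere. Since $c\le1/2$ and $c\to1-\delta_*$,
$$\omega:=\frac{\|w_{|s}\|^2}{\|w\|^2}=\frac{(1-c)^2+(s/k-1)c^2}{1-c}\ \longrightarrow\ \frac{2\delta_*}{1+\delta_*}\qquad(k\to\infty). \tag{7}$$

**On sparse points, $P$ moves almost only along $w$.** The set $C_S$ is the union, over $\tau\in[0,1]$, of the balls with center $q_\tau=m+\tau w$ and radius $(1-\tau)r$. Every entry of $q_\tau$ is at least $(1-\tau)c$. Thus every $s$-sparse $x$ satisfies
$$\|x-q_\tau\|\ge(1-\tau)d,\qquad d=c\sqrt{n-s}. \tag{8}$$
The ratio $H=\|w\|/d$ is bounded in terms of $\alpha$ for large $k$. We take $\eta(1+2H)\le1/2$. Then $r<d$, so $\mathbf 1_S$ is the only $s$-sparse point of $C_S$.

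The point $P(x)$ belongs to one of these balls, and is therefore the projection of $x$ onto that ball. Hence, for $s$-sparse $x$,
$$P(x)=q_{\tau_x}+(1-\tau_x)r\,e_x,\qquad e_x=\frac{x-q_{\tau_x}}{\|x-q_{\tau_x}\|},$$
where the second term is zero if $\tau_x=1$.

Let $a\ne b$ lie in $\mathbb R^J$ with $|J|\le s$. Put $u=a-b$ and $\Delta=|\tau_a-\tau_b|\,\|w\|$, and write
$$V=P(a)-P(b)=(\tau_a-\tau_b)w+E.$$
If $\tau_a=1$ or $\tau_b=1$, then $\|E\|\le\eta\Delta$. Otherwise, use (8) and the inequality $\big\|y/\|y\|-z/\|z\|\big\|\le2\|y-z\|/\|y\|$ to get
$$\|E\|\le r|\tau_a-\tau_b|+r(1-\tau_a)\|e_a-e_b\|\le\eta\Delta+2\eta H(\|u\|+\Delta).$$
Since $P$ is nonexpansive, $\Delta\le\|u\|+\|E\|$. In all cases we obtain
$$\|E\|\le\eta'\|u\|,\qquad\eta'=2\eta(1+4H).$$

**Restricted strong convexity.** By the definition of $\omega$,
$$\|V_J\|\le\sqrt\omega\,\Delta+\|E\|\le\sqrt\omega\,\|V\|+2\eta'\|u\|.$$
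Projections onto convex sets satisfy $\|V\|^2\le\langle V,u\rangle$, and $\langle V,u\rangle\le\|V_J\|\|u\|$. Combining these inequalities gives
$$\|V\|\le\Big(\sqrt\omega+\frac{2\eta'}{\sqrt\omega}\Big)\|u\|,\qquad\langle V,u\rangle\le(\omega+4\eta')\|u\|^2. \tag{9}$$
Consequently,
$$\langle\nabla f_S(a)-\nabla f_S(b),u\rangle\ge L(1-\omega-4\eta')\|u\|^2.$$
By (7), $1-\omega$ tends to $(1-\delta_*)/(1+\delta_*)$, which exceeds $(1-\delta)/(1+\delta)$. For a small enough constant $\eta$ and large $k$, the right side is at least $(1-\delta)\|u\|^2$, as required.

**Queries are blind.** The vector $\mathbf 1_S$ has the law of $n$ independent Bernoulli$(c)$ variables conditioned on their sum being $k$. This is the most likely value of the sum, so it has probability at least $1/(n+1)$. For fixed $y\ne0$, Hoeffding's inequality [17] therefore gives
$$\mathbb P\big(\langle y,\mathbf 1_S-c\mathbf 1\rangle\ge r\|y\|\big)\le(n+1)e^{-2r^2}\le(n+1)e^{-\eta^2k}.$$
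Finally, a blind point $x=m+y$ satisfies
$$\|x-\mathbf 1_S\|^2\ge\|y\|^2-2r\|y\|+\|w\|^2\ge\|w\|^2-r^2>k/4.$$
Lemma 4 proves the theorem with $c_0=\eta^2$. ∎

### 3.4. Proof of Theorem 4

Take $m=0$, $r=\eta\sqrt k$ and
$$f_S(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}^2(x,C_S)-\mu\sum_ix_i.$$
This cost is $\mu$-strongly convex and $L$-smooth, with $f_S(0)=0$ and $f_S(\mathbf 1_S)=-\mu k/2$.

Let $x$ be blind and $K$-sparse, and put $z=\|x\|$. By Lemma 3, $\operatorname{dist}^2(x,C_S)=(z-r)_+^2\ge z^2-2rz$. Thus
$$f_S(x)\ge\frac L2z^2-(Lr+\mu\sqrt K)z\ge-\frac{\mu k}2\Big(\eta\sqrt\kappa+\sqrt{\frac K{\kappa k}}\Big)^2>-\theta\,\frac{\mu k}2.$$
So a blind output fails.

It remains to bound the probability that a fixed unit vector $x$ is not blind. Let $I=\{i:|x_i|>\eta/(2\sqrt k)\}$, so that $|I|\le4k/\eta^2$. Then
$$\langle x,\mathbf 1_S\rangle\le\sqrt{|S\cap I|}+\eta\sqrt k/2.$$
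If $x$ is not blind, then $|S\cap I|\ge j:=\lceil\eta^2k/4\rceil$. This event has probability at most
$$\binom{|I|}{j}\Big(\frac kn\Big)^j\le\Big(\frac{e|I|k}{jn}\Big)^j\le\Big(\frac{44k}{\eta^4n}\Big)^{\eta^2k/4}.$$
Lemma 4 concludes. ∎

## 4. APPLICATION TO THE RESTRICTED DIAGONAL PROPERTY

### 4.1. Unbounded diagonal curvature

Following [1], we now replace the identity in (1) by a diagonal matrix that may depend on the pair of points and be arbitrarily large. Let $f$ be differentiable, and let $T=\nabla f/\beta$ for some $\beta>0$. Assume that, whenever $|J|\le s$ and $a,b\in\mathbb R^J$, there is a diagonal $D$ with entries at least $1$ such that
$$\big\|\big(T(a)-T(b)-D(a-b)\big)_J\big\|\le\delta\|a-b\|. \tag{10}$$

This differs from the property of [1] in two ways. We require positive diagonal entries, whereas [1] allows either sign. We measure the error only on $J$, whereas [1] measures it on all $n$ coordinates.

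There is no smoothness bound, so we allow exact minimization on a support, as [1] does. We add a Moreau–Yosida term to that step.

**Algorithm 2.** Set $M=1/(1-\delta)$, $\eta=\gamma/6$ and $\epsilon=\eta(1-\delta)^2/12$. Start from $x^0=0$, with $\lambda_t=(1-\epsilon)^t\|T(0)\|_\infty$. Repeat:
$$W_t=\operatorname{supp}x^t\cup\{i:|T_i(x^t)|>\lambda_t\},$$
$$x^{t+1}=\operatorname*{argmin}_{x\in\mathbb R^{W_t}}\ \frac{f(x)}\beta+\lambda_t\|x\|_1+\frac M2\|x-x^t\|^2.$$

**Theorem 5.** *Assume (10) with $\delta<\sqrt{1-k/s}$. Let $a^*$ be $k$-sparse and $\sigma=\|T(a^*)_{|s}\|$. For every $t$ with $\lambda_t\sqrt s>2\sigma/\gamma$, Algorithm 2 satisfies $|W_t|<s$ and the error bound (2).*

*Proof.* By (10), $f$ is strongly convex on every coordinate subspace of dimension at most $s$. A step with $|W_t|\le s$ is therefore well defined.

Let $\zeta^t\in\partial\|x^t\|_1$ minimize the norm of $r^t=T(x^t)+\lambda_t\zeta^t$. Then $r^t$ is supported in $W_t$, and all indices of $W_t$ are active. With $S$ as in Lemma 2, we prove by induction that
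$$|S\cup W_t|<s,\qquad\|r^t\|\le\eta\lambda_t\sqrt s. \tag{11}$$
Lemma 2 then gives (2). At $t=0$ we have $W_0=\emptyset$ and $r^0=0$.

Assume (11) and $\lambda_t\sqrt s>2\sigma/\gamma$. Put $v=x^{t+1}-x^t$. On $W_t$, optimality gives
$$T(x^{t+1})+\lambda_t\zeta'+Mv=0$$
for a certificate $\zeta'$ of $x^{t+1}$. Subtract $r^t$ and take the inner product with $v$. By (10) and monotonicity of $\partial\|\cdot\|_1$,
$$\|v\|\le\frac{\|r^t\|}{M+1-\delta}. \tag{12}$$
For any $J\supseteq W_t$ with $|J|\le s$, (10) also gives
$$\big\|\big(T(x^{t+1})-T(x^t)\big)_{J\setminus W_t}\big\|\le\delta\|v\|. \tag{13}$$

Suppose that $|S\cup W_t\cup W_{t+1}|\ge s$. Choose a subset $J$ of this union that has size $s$ and contains $S\cup W_t$. For $i\in J\setminus(S\cup W_t)$, we have $|T_i(x^{t+1})|>\lambda_{t+1}$, and hence
$$0\le\lambda_t-|T_i(x^t)|\le|T_i(x^{t+1})-T_i(x^t)|+\epsilon\lambda_t.$$
Replace $\zeta_i^t$ by $-\operatorname{sign}T_i(x^t)$ at these indices. All indices of $J\setminus S$ are now active, and the residual is at most
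$$\|r^t\|+\delta\|v\|+\epsilon\lambda_t\sqrt s\le3\eta\lambda_t\sqrt s.$$
This contradicts Lemma 2. Hence $|S\cup W_t\cup W_{t+1}|<s$.

Now take $J=W_t\cup W_{t+1}$. At level $\lambda_t$, the point $x^{t+1}$ has a certificate on $J$ with residual entries $M|v_i|$ on $W_t$, and at most $|T_i(x^{t+1})-T_i(x^t)|$ elsewhere. Lowering the level adds at most $\epsilon\lambda_t\sqrt s$. By (12) and (13),
$$\|r^{t+1}\|\le q\|r^t\|+\epsilon\lambda_t\sqrt s,\qquad q=\sqrt{\frac{M^2+1}{M^2+2}}\le1-\frac{(1-\delta)^2}6.$$
Since $q\eta+\epsilon\le\eta(1-\epsilon)$, this proves (11) at time $t+1$. ∎

### 4.2. The admissible constants

Condition (1) implies (10). Theorem 3 thus shows that Theorem 5 is sharp for $s\ge4k/3$: unbounded positive diagonal curvature does not move the threshold. At order $3k$ the threshold is $\sqrt{2/3}\approx0.816$.

For the stronger property of [1], with the error measured on all coordinates and positive diagonals, we obtain an interval. Theorem 5 still applies below $\sqrt{2/3}$. In the other direction, the costs of Theorem 3 satisfy
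$$\frac{\nabla f_S(a)-\nabla f_S(b)}L-(a-b)=-V.$$
By (7) and (9), they have that property with $D=I$ and any constant above $\sqrt{2\delta_*/(1+\delta_*)}$, once $\eta$ is small and $k$ is large. At order $3k$, recovery therefore needs exponentially many queries at constant $0.95$.

## 5. CONCLUSION

For a generic cost, sparse recovery passes from polynomial to exponential query complexity at $\delta=\sqrt{1-k/s}$, when $s\ge4k/3$. Matching the best $k$-sparse cost undergoes the same transition at output sparsity $\kappa k$. A single soft-thresholding iteration reaches both limits.

Our hard costs are not quadratic. The results therefore do not decide whether an algorithm given an explicit least-squares matrix can do better, and they complement the conditional bound of [8]. They also do not improve every aspect of earlier methods: [7] uses fewer iterations, and the method of [6] needs smoothness only along very sparse directions. The recovery threshold for $s<4k/3$, the behavior exactly at the thresholds, and the exact constant for the full-norm property of [1] remain open.
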